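# The Price of Robustness to Non-stationarity in Best-arm Identification for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best-arm identification (BAI) for linear bandits in $\mathbb R^d$ when the learner does not know whether the environment is stationary. Xiong et al. (2024) introduced P1-RAGE for this problem and asked for its optimal complexity. We first give an algorithm, Restart-Peace, that improves their guarantee in both environments. Its stationary complexity is smaller by a factor of order $\log(1/\Delta_{(1)})$ on every instance, where $\Delta_{(1)}$ is the minimum gap, and by a further factor of order $d$ on a standard benchmark. Under non-stationarity it matches the arm-set-dependent rate that Maynard-Zhang et al. (2026) obtained with a static design. We then show, for every arm set, that one experimental-design condition decides which complexity functions above the oracle complexity $\rho^*$ a robust learner can attain. The characterization is tight up to a universal constant for anytime learners and up to $O(\log d)$ for learners that know the budget. For $K$-armed bandits, we show that the optimal factor in front of the complexity $H_{\rm BOB}$ of Abbasi-Yadkori et al. (2018) is $\Theta(\log K)$.

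## 1 INTRODUCTION

An online experiment with many related treatments can save traffic by sharing information through a linear model and by concentrating on the treatments that look best. The second step is risky when user behavior drifts, because a treatment that starts badly may be the best one over the whole experiment. Randomization with inverse-propensity score (IPS) estimation removes the resulting bias. Its cost is variance: each round in which a good treatment was neglected leaves a noisy term in the final estimate.

Xiong et al. (2024) balanced these effects with P1-RAGE. They asked whether an extra term in their stationary bound is necessary, and what the optimal complexity of the mixed setting is. Maynard-Zhang et al. (2026) later found the arm-set-dependent complexity of the purely non-stationary problem. Their algorithm is static, so it gains nothing from a stationary environment.

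This paper has three results.

1. **A faster robust algorithm.** Restart-Peace improves the bound of P1-RAGE and has the non-stationary rate of Maynard-Zhang et al. Its stationary complexity is at most $\sqrt d\,\rho^*$ up to a logarithmic factor (Theorem 2 and Corollary 1).
2. **Matching bounds for every arm set.** A condition involving one design at a time characterizes the attainable stationary complexities (Theorems 3 and 4).
3. **Sharp orders for multi-armed bandits.** The best robust guarantees in terms of $H_{\rm BOB}$ and $\rho^*$ are $\Theta(\log K)H_{\rm BOB}$ and $\Theta(\sqrt K)\rho^*$ (Corollary 2).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats non-stationary environments, Section 5 presents Restart-Peace, and Section 6 gives the characterization. Section 7 works out examples and Section 8 concludes. Proofs are in the appendices.

## 2 RELATED WORK

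The oracle complexity $\rho^*$ is due to Soare et al. (2014), and Fiez et al. (2019) nearly attain it with fixed confidence. Fixed-budget guarantees come from Peace (Katz-Samuels et al., 2020), whose elimination rule we use, and from the reduction of Balagopalan et al. (2026). All of these assume stationarity.

**Best of both worlds.** Abbasi-Yadkori et al. (2018) posed the problem for $K$-armed bandits. They proved a lower bound of order $H_{\rm BOB}$ and bounded the complexity of their algorithm P1 by $O(H_{\rm BOB}\log^2K)$. Our lower bound adapts their adversary, which changes the rewards only during an initial period. From Xiong et al. (2024) we take the idea of averaging designs over nested arm sets and mixing in a G-optimal design.

**Non-stationary linear bandits.** Maynard-Zhang et al. (2026) showed that only the edges of the convex hull of the arms matter in the worst case. We use their design and their adjacency argument.

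**Optimality with a fixed budget.** Even stationary problems force trade-offs between instances (Carpentier and Locatelli, 2016; Degenne, 2023). Komiyama et al. (2022) therefore measure an algorithm against an arbitrary complexity function and bound its rate by a one-shot game. Komiyama et al. (2026) attain that bound within a factor of two. Section 6 is a counterpart for robust learners and linear bandits, where the game is different.

**Techniques.** Doubling restarts of an elimination algorithm appear in Zhao et al. (2023). Our second algorithm is motivated by approachability (Blackwell, 1956). It draws on information-ratio arguments (Russo and Van Roy, 2016), tilted posteriors with decoupling (Zhang, 2022), and reward binarization (Agrawal and Goyal, 2012).

## 3 PRELIMINARIES

**Notation.** The set $\mathcal X$ consists of $K$ arms spanning $\mathbb R^d$, with $d\ge2$. A design is a distribution $\lambda$ on $\mathcal X$. Write $A(\lambda)=\sum_x\lambda_xxx^\top$, $\|u\|_\lambda^2=u^\top A(\lambda)u$, and
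$$V(y,\lambda)=\sup_u\{2y^\top u-\|u\|_\lambda^2\}\in[0,\infty].$$
This equals $y^\top A(\lambda)^{-1}y$ when the inverse exists. The function $V$ is jointly convex, and $V(y,\lambda)\le V(y,\lambda')/c$ if $\lambda\ge c\lambda'$ coordinatewise. When $V(y,\lambda)$ is finite, $(y^\top u)^2\le V(y,\lambda)\|u\|_\lambda^2$.

For $S\subseteq\mathcal X$, let $f(S)=\min_\lambda\max_{x,x'\in S}V(x-x',\lambda)$, with minimizer $\lambda^{\mathcal{XY}}(S)$. By the Kiefer–Wolfowitz (1960) theorem, the G-optimal design $\lambda^*$ satisfies $V(x,\lambda^*)\le d$ for all $x\in\mathcal X$.

### 3.1 Linear Bandits Problem Formulation

Let $\Theta=\{\theta:\max_x|x^\top\theta|\le1\}$, and let $\Theta_1\subset\Theta$ contain the parameters with a unique best arm. The environment fixes $\theta_1,\dots,\theta_T\in\Theta$ with average $\bar\theta_T\in\Theta_1$. In round $t$ the learner plays $x_t$ and observes $r_t\in[-2,2]$, whose mean given $x_t$ and the past is $x_t^\top\theta_t$. It finally recommends $\hat x_T$, and errs if this is not the best arm for $\bar\theta_T$. The environment is stationary if all $\theta_t$ equal one $\theta$.

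For $\theta\in\Theta_1$, list the arms by decreasing mean as $x^*=x_{(1)},\dots,x_{(K)}$. For $x\ne x^*$, define
$$\Delta_x=(x^*-x)^\top\theta,\qquad y_x=(x-x^*)/\Delta_x,$$
so that $y_x^\top\theta=-1$. Let $\Delta_{(k)}$ be the gap of $x_{(k)}$, with $\Delta_{(1)}=\Delta_{(2)}$, and let $f_k=f(\{x_{(1)},\dots,x_{(k)}\})$. We display the dependence on $\theta$ when needed.

*Remark 1.* This model contains that of Xiong et al., whose noise is additive and lies in $[-1,1]$. It also contains two-valued rewards such as clicks, whose noise law depends on the arm. Our lower bounds use two-valued rewards.

### 3.2 Known Complexities

The stationary oracle complexity is $\rho^*(\theta)=\min_\lambda\max_{x\ne x^*}V(y_x,\lambda)$, with minimizer $\lambda^{\rm or}(\theta)$.

Let $i_0=\lceil\log_2(1/\Delta_{(1)})\rceil+1$. Theorem 2 of Xiong et al. states that P1-RAGE with parameter $m\ge i_0$ has stationary error at most $2i_0KT\exp(-cT/H_{\text{P1-RAGE}})$, where
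$$H_{\text{P1-RAGE}}=\frac{mi_0R}{\Delta_{(1)}}+\frac{m\sqrt d}{\Delta_{(1)}}\min_\lambda\max_x\sqrt{V(x-x^*,\lambda)},\qquad R=\min_\lambda\max_{x\ne x^*}\frac{V(x-x^*,\lambda)}{\Delta_x}.\tag{1}$$
Its non-stationary error is at most $K\exp(-c'T\Delta_{(1)}^2/d)$.

Let $\lambda^{\rm adj}$ minimize the maximum of $V(x-x',\lambda)$ over the edges $[x,x']$ of $\operatorname{conv}(\mathcal X)$. The complexity $H_{\rm Adj}(\theta)$ of Maynard-Zhang et al. is this minimum divided by the smallest squared gap of a vertex other than $x^*$. It is at most $4d/\Delta_{(1)}^2$ and can be arbitrarily smaller.

## 4 ADAPTIVE SAMPLING IN GENERAL NON-STATIONARY ENVIRONMENTS

Both of our algorithms reserve half of their sampling probability for the design $\lambda^0=(\lambda^*+\lambda^{\rm adj})/2$. Define $H_0(\theta)=\max_{x\ne x^*}V(y_x,\lambda^0)$.

**Lemma 1.** *For every design $\lambda$ and $z\in\mathbb R^d$, $\max_xV(x-z,\lambda)\ge d-1$. Moreover $d\le f(\mathcal X)\le4d$, and*
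$$d/8\le\rho^*\le H_0\le2\min\{H_{\rm Adj},\ d\rho^*,\ 4d/\Delta_{(1)}^2\}.$$

Call an algorithm *anchored* if it draws $x_t$ from a history-dependent design $\lambda_t\ge\lambda^0/2$ and recommends
$$\hat x_T\in\arg\max_x\ x^\top\sum_{t=1}^T\tilde\theta_t,\qquad\tilde\theta_t=A(\lambda_t)^{-1}x_tr_t.\tag{2}$$

**Theorem 1 (Error probability of anchored algorithms).** *In every environment, an anchored algorithm satisfies*
$$\mathbb P(\hat x_T\ne x^*)\le N\exp\Big(-\frac{T}{32H_0(\bar\theta_T)}\Big)\le N\exp\Big(-\frac{T}{64H_{\rm Adj}(\bar\theta_T)}\Big),$$
*where $N<K$ is the number of vertices adjacent to $x^*$.*

Both proofs are in Appendix A. The rate is that of Maynard-Zhang et al., who prove it optimal in their sub-Gaussian model. Theorem 1 adds that, for bounded rewards, it survives arbitrary adaptive use of the other half of the probability.

## 5 A FASTER ROBUST ALGORITHM FOR STATIONARY/NON-STATIONARY ENVIRONMENTS

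**Stationary environments.** P1 and P1-RAGE rank arms by a cumulative estimate, so one early fluctuation can degrade many later designs. Restart-Peace instead runs a fresh elimination in each of a sequence of doubling epochs. The sets found in one epoch guide only the next. We show that the variance added by a bad epoch is proportional to its large-deviation cost, so the epochs can be summed with no loss in the exponent.

**Non-stationary environments.** The algorithm is anchored, and its recommendation uses the samples of all epochs.

> **Algorithm 1: Restart-Peace**
>
> **Input:** arm set $\mathcal X$; number of phases $m\ge1$. Set $F_\ell=4d\cdot4^{-\ell}$ and $\bar\lambda_0=\lambda^*$.
>
> **For** epochs $j=0,1,\dots$:
> 1. Set $S_{j,0}=\mathcal X$.
> 2. **For** phases $\ell=0,\dots,m-1$:
>    - Play $2^j$ rounds with $\lambda_t=\frac12\lambda^0+\frac14\bar\lambda_j+\frac14\lambda^{\mathcal{XY}}(S_{j,\ell})$.
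>    - Let $\hat\theta_{j,\ell}$ be the average of $\tilde\theta_t$ over these rounds.
>    - Sort $S_{j,\ell}$ by decreasing $x^\top\hat\theta_{j,\ell}$. Let $S_{j,\ell+1}$ be the longest prefix $S$ with $f(S)\le F_{\ell+1}$.
> 3. Set $\bar\lambda_{j+1}=\frac1m\sum_{\ell=1}^m\lambda^{\mathcal{XY}}(S_{j,\ell})$.
>
> When stopped after $T$ rounds, **return** the arm in (2).

Let $\sigma_i^2=V(x_{(i)}-x^*,\lambda^0)$, and define
$$H_{\rm RP}(\theta)=\max_{2\le i\le k\le K}\ \frac{\sqrt{mf_k}}{\Delta_{(k)}}\cdot\frac{\min\{\sqrt{mf_k},\,\sigma_i\}}{\Delta_{(i)}}.\tag{3}$$

**Theorem 2 (Error probability of Restart-Peace).** *In a stationary environment with $m\ge\min\{i_0,\log_4(d/f_2)\}$,*
$$\mathbb P_\theta(\hat x_T\ne x^*)\le2(2K\sqrt m)^q\exp\Big(-\frac{T}{1024\,H_{\rm RP}(\theta)}\Big),$$
*where $q=\max\{1,\lceil\log_2(H_0/H_{\rm RP})\rceil\}\le i_0+3$. In every environment and for every $m$, the bound of Theorem 1 holds.*

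**Corollary 1 (Comparison with P1-RAGE).** *If $m\ge i_0\ge1$, then*
$$H_{\rm RP}\le\frac4{i_0}H_{\text{P1-RAGE}},\qquad H_{\rm RP}\le2\sqrt{m\rho^*H_0}\le\sqrt{8md}\,\rho^*.$$
*For every $T$, the stationary error is also at most $4K\sqrt T\exp(-2^{-14}T/H_{\text{P1-RAGE}})$.*

The proofs are in Appendix B. The first inequality improves the exponent by a factor of order $i_0$ on every instance. The last statement shows that, despite its prefactor, Theorem 2 recovers the earlier bound at every budget, up to the absolute constant.

*Remark 2.* Xiong et al. asked whether the second term in (1) can be removed. It can, for their own algorithm as well. Lemma 1 gives $R\ge d/4$, while that term is at most $2md/\Delta_{(1)}$. It is therefore at most $8/i_0$ times the first term.

**Parameter choice and computation.** Let $f_{\min}=\min_{x\ne x'}f(\{x,x'\})$. The choice $m=\max\{1,\lceil\log_4(d/f_{\min})\rceil\}$ is valid for every $\theta$, so no knowledge of the gaps is needed. Since $f$ is monotone under inclusion, binary search implements each epoch with $O(m\log K)$ convex design problems.

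## 6 OPTIMAL COMPLEXITY OF ROBUST ALGORITHMS

An algorithm is *robust* if, for each $\epsilon>0$, its error tends to zero as $T\to\infty$ uniformly over environments with $\Delta_{(1)}(\bar\theta_T)\ge\epsilon$. It is *anytime* if its sampling rule does not depend on $T$, as is the case for P1, P1-RAGE and Restart-Peace. It *attains* a function $H:\Theta_1\to(0,\infty]$ if, in every stationary environment,
$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_\theta(\hat x_T\ne x^*)\ge\frac1{H(\theta)}.$$

The cost of robustness cannot be seen at a single instance. For any fixed $\theta$, sampling from $(\lambda^0+\lambda^{\rm or}(\theta))/2$ is robust and has complexity at most $32\rho^*(\theta)$ at $\theta$, by the proof of Theorem 1. We therefore ask which functions are attainable. A *profile* is a function $H\ge\rho^*$. Infinite values are allowed, so a profile can describe any class of instances.

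**The design condition.** For $\theta\in\Theta_1$ and $\nu\in\Theta$, let
$$g_\theta(\nu)=\max_{x\ne x^*(\theta)}y_x(\theta)^\top(\nu-\theta).$$
The arm $x^*(\theta)$ is suboptimal for $a\nu+(1-a)\theta$ exactly when $a\,g_\theta(\nu)>1$. So an adversary overturns it by playing $\nu$ for just over a fraction $1/g_\theta(\nu)$ of the rounds. The learner must tell $\nu$ from $\theta$ within that time, which suggests the following condition on $H$:
$$\forall\nu\in\Theta\ \ \exists\lambda:\qquad\|\theta-\nu\|_\lambda^2\ge\frac{g_\theta(\nu)}{H(\theta)}\quad\text{for all }\theta\in\Theta_1\text{ with }g_\theta(\nu)>1.\tag{C}$$
Replacing the numerator by $1$ gives, up to a constant, the stationary game of Komiyama et al. (2022).

**Theorem 3 (Lower bound).** *Suppose a robust algorithm attains a profile $H$. Then $(\lceil\log_2d\rceil+1)H$ satisfies (C). If the algorithm is anytime, then $H$ itself satisfies (C).*

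**A matching algorithm.** Fix a profile $H$ that is finite somewhere. The set $\Theta$ is the unit ball of the norm $\max_x|x^\top\theta|$. By the volumetric covering bound, for each $n\ge0$ it can be partitioned into at most $(5\cdot2^n)^d$ cells of diameter at most $2^{-n}$. Intersect each cell with $\{\theta\in\Theta_1:H(\theta)<\infty\}$ and split it according to the best arm. From each nonempty piece, choose a representative at which $H$ is at most twice its infimum over the piece.

A *hypothesis* $h=(n,\theta_h,x_h)$ consists of a level $n$, a representative of that level, and an arm $x_h\ne x^*(\theta_h)$. Set
$$y_h=y_{x_h}(\theta_h),\qquad\eta_h=\frac{\kappa}{H(\theta_h)},\qquad\kappa=\frac1{1280},\qquad\pi_h=\frac{2^{-n-1}}{K^2(5\cdot2^n)^d}.$$
Then $\sum_h\pi_h\le1$. For $s\in\{\pm1\}$, let $p_\theta(s|x)=\frac12+\frac s4x^\top\theta\in[\frac14,\frac34]$.

The algorithm favors hypotheses that fit the data and whose suboptimal arm $x_h$ is catching up in the IPS estimate.

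> **Algorithm 2: Tilted-BAI**
>
> **Input:** arm set $\mathcal X$; profile $H$. Let $w_1\propto\pi$ be a distribution on hypotheses.
>
> **For** $t=1,2,\dots$:
> 1. Let $x_t^\circ$ maximize $\operatorname{Var}_{h\sim w_t}(x^\top\theta_h)$, and let $\lambda_t'=\mathbb E_{w_t}[\eta_h\lambda^{\rm or}(\theta_h)]/\mathbb E_{w_t}[\eta_h]$.
> 2. Draw $x_t\sim\lambda_t=\frac12\lambda^0+\frac14\lambda'_t+\frac14\delta_{x_t^\circ}$ and observe $r_t$.
> 3. Draw $s_t\in\{\pm1\}$ with mean $r_t/2$, and set $\tilde\theta_t=2s_tA(\lambda_t)^{-1}x_t$.
> 4. Set $z_t(h)=\eta_h(y_h^\top\tilde\theta_t+\frac12)$ and $w_{t+1}(h)\propto w_t(h)\big(p_{\theta_h}(s_t|x_t)e^{z_t(h)}\big)^{1/(d+2)}$.
>
> When stopped after $T$ rounds, **return** a maximizer of $x^\top\sum_t\tilde\theta_t$.

**Theorem 4 (Error probability of Tilted-BAI).** *If a profile $H$ satisfies (C), then in every stationary environment and for every $T$,*
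$$\mathbb P_\theta(\hat x_T\ne x^*)\le(10KT)^{(d+2)^2}\exp\Big(-\frac{T}{5120\,H(\theta)}\Big).$$
*In every environment, the bound of Theorem 1 holds.*

Theorems 3 and 4 are proved in Appendices C and D. Together they show that, up to a universal constant, robust anytime algorithms attain exactly the profiles satisfying (C). Requiring the rate $H_{\rm Adj}$ under non-stationarity, rather than mere consistency, costs such algorithms only a constant factor.

**Theoretical limitations.** The characterization concerns error exponents and functions $H\ge\rho^*$. It leaves a factor $O(\log d)$ when the budget is known. Tilted-BAI maintains countably many weights and has a large prefactor, so it establishes attainability but is not a practical method.

## 7 EXAMPLES

**Stationary benchmark example.** Following Soare et al. (2014), let $\mathcal X=\{e_1,\dots,e_d,x'\}$ with $x'=\cos(\omega)e_1+\sin(\omega)e_2$, and let $\theta=e_1$. Take $0<\omega\le1/d$. The smallest gap is $\Delta=1-\cos\omega\le1/(2d^2)$, the other gaps equal $1$, and $\|x'-e_1\|_2^2=2\Delta$.

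The uniform design on $\{e_1,e_2\}$ gives $f_2\le4\Delta$, and then (4) in Appendix A gives $\sigma_2^2\le8d\Delta$. Using $f_k\le4d$ and $\sigma_i^2\le8d$ for the other terms of (3), and Lemma 1 for (1),
$$H_{\rm RP}\le\max\Big\{\frac{4m}\Delta,\ d\sqrt{\frac{32m}\Delta}\Big\}=\frac{4m}{\Delta},\qquad H_{\text{P1-RAGE}}\ge\frac{mi_0(d-1)}\Delta.$$
The two complexities differ by a factor of at least $i_0(d-1)/4$. Since $A(\lambda)\preceq I$, we also have $\rho^*\ge2/\Delta$, so $H_{\rm RP}\le2m\rho^*$.

**Multi-armed bandits.** Let $\mathcal X=\{e_1,\dots,e_K\}$ and $H_{\rm BOB}=\Delta_{(1)}^{-1}\max_kk/\Delta_{(k)}$.

**Corollary 2.** *Among robust algorithms, whether or not they know $T$:*

*(a) The infimum of the $C$ for which $C\,H_{\rm BOB}$ is attainable is $\Theta(\log K)$. Restart-Peace with $m=\lceil\log_4K\rceil$ achieves this order.*

*(b) The infimum of the $C$ for which $C\rho^*$ is attainable is $\Theta(\sqrt K)$.*

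The proof is in Appendix E. In (a), the earlier factors were $O(\log^2K)$ for P1 and $O(i_0^2\log K)$ for P1-RAGE. The $\sqrt K$ obstruction in (b) goes back to Abbasi-Yadkori et al. The new part is the upper bound with no logarithm.

## 8 CONCLUSIONS AND FUTURE WORK

Restarting the elimination improves the stationary guarantee of P1-RAGE while keeping the arm-set-dependent non-stationary rate. Condition (C) describes the attainable profiles for every arm set. It remains open whether the factor $\log d$ for a known budget is real, and whether Theorem 4 can be achieved efficiently.

## A ERROR PROBABILITY IN NON-STATIONARY ENVIRONMENTS

We use one fact about polytopes (Ziegler, 1995). If $x^*$ is a vertex of $\operatorname{conv}(\mathcal X)$ and $x\in\mathcal X$, then $x-x^*=\sum_zc_z(z-x^*)$ with $c_z\ge0$, where $z$ ranges over the vertices adjacent to $x^*$.

**Proof of Lemma 1.** For the lower bounds we may assume $A(\lambda)$ is invertible, by passing to $(1-\epsilon)\lambda+\epsilon\lambda^*$ and letting $\epsilon\to0$. Let $x,x'\sim\lambda$ be independent with mean $\mu$. Since $\mu\mu^\top\preceq A(\lambda)$,
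$$\mathbb EV(x-z,\lambda)\ge\mathbb EV(x-\mu,\lambda)=d-V(\mu,\lambda)\ge d-1.$$
Likewise $\mathbb EV(x-x',\lambda)\ge2(d-1)\ge d$. This proves the first claim and $f(\mathcal X)\ge d$. Gaps are at most $2$, so $\rho^*\ge(d-1)/4\ge d/8$. Also $\rho^*\le H_0$ by definition.

The bound $V(x-x',\lambda^*)\le4d$ gives $f(\mathcal X)\le4d$, $\sigma_i^2\le8d$ and $H_0\le8d/\Delta_{(1)}^2$. Since $xx^\top\preceq dA(\lambda^*)$ for every arm, every design satisfies $A(\lambda)\preceq dA(\lambda^*)$. Hence
$$V(y,\lambda^0)\le2V(y,\lambda^*)\le2d\,V(y,\lambda),\tag{4}$$
which gives $H_0\le2d\rho^*$.

Finally, the polytope fact gives $\Delta_x=\sum_zc_z\Delta_z$. So each $y_x$ is a convex combination of the $y_z$ with $z$ adjacent to $x^*$. By convexity, $H_0\le\max_zV(y_z,\lambda^0)\le2H_{\rm Adj}$. ∎

An anchored algorithm has $V(x,\lambda_t)\le4d$ for all arms. Let $\mathbb E_t$ denote expectation given the history before round $t$. For any $y$, direct computation and Cauchy–Schwarz give
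$$\mathbb E_t\tilde\theta_t=\theta_t,\qquad\mathbb E_t(y^\top\tilde\theta_t)^2\le4V(y,\lambda_t),\qquad(y^\top\tilde\theta_t)^2\le16d\,V(y,\lambda_t).\tag{5}$$

**Lemma 2.** *Fix $n$ consecutive rounds of an anchored algorithm, condition on the earlier history, and fix $y$. Let $v_t=V(y,\lambda_t)$, and let $D=\sum_ty^\top(\tilde\theta_t-\theta_t)$ over these rounds.*

*(a) If $\eta>0$ and $4\eta\sqrt{dv_t}\le1$ always, then $\mathbb E\exp(\eta D-4\eta^2\sum_tv_t)\le1$.*

*(b) If $v_t\le v$ always, where $v>0$, and $0<u\le2/\sqrt d$, then $\mathbb P(D\ge nu\sqrt v)\le e^{-nu^2/16}$.*

*Proof.* We have $e^z\le1+z+z^2$ for $z\le1$. With (5), this gives $\mathbb E_te^{\eta y^\top\tilde\theta_t}\le\exp(\eta y^\top\theta_t+4\eta^2v_t)$. Iterating proves (a). For (b), apply Markov's inequality with $\eta=u/(8\sqrt v)$. ∎

**Proof of Theorem 1.** An error implies $y_x^\top\sum_t\tilde\theta_t\ge0$ for some $x\ne x^*$. By the convex combination above, this also holds for some adjacent vertex $z$. Since $y_z^\top\bar\theta_T=-1$, we then have $D\ge T$ for $y=y_z$. Apply Lemma 2(b) with $v=2H_0\ge d/4$ and $u=v^{-1/2}$, and sum over $z$. The second inequality follows from Lemma 1. ∎

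## B ERROR PROBABILITY OF ALGORITHM 1

Algorithm 1 is anchored, so only the stationary claim needs proof. Write $H=H_{\rm RP}(\theta)$. Measure the estimation error of epoch $j$ by
$$u_j=\max_{0\le\ell<m}\ \max_{z,z'\in S_{j,\ell}}\frac{(z-z')^\top(\hat\theta_{j,\ell}-\theta)}{2\sqrt{F_\ell}},\qquad U_j=\min\{u_j^2,4/d\}.$$
Set $U_{-1}=4/d$, and $W_j=2^jU_j/32$ for $j\ge-1$.

### B.1 Stationary Environments

The proof rests on a deterministic bound, proved in Section B.2.

**Lemma 3.** *Under the condition of Theorem 2, for every $x\ne x^*$ and every round $t$ of epoch $j$,*
$$V(y_x,\lambda_t)\le\frac{64H^2}{md}\qquad\text{and}\qquad V(y_x,\lambda_t)\le32H+\frac{256H^2}mU_{j-1}.$$

**Proof of Theorem 2.**

**One epoch.** We always have $f(S_{j,\ell})\le F_\ell$. So in phase $(j,\ell)$, all $z,z'\in S_{j,\ell}$ satisfy $V(z-z',\lambda_t)\le4F_\ell$. Apply Lemma 2(b) at the start of each phase and take a union bound. Given the history before epoch $j$, this yields $\mathbb P(W_j\ge s)\le mK^2e^{-2s}$ for all $s>0$. Under the same conditioning,
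$$\mathbb Ee^{W_j}\le\int_0^\infty\min\{1,mK^2/a^2\}\,da=2K\sqrt m.$$
The constant $W_{-1}\le1/32$ also satisfies this bound.

**Total variance.** Let round $T$ lie in epoch $n$. Call an epoch $j\in\{0,\dots,n\}$ early if $j\le n-q$, and late otherwise. Let $W=\sum_{j\text{ late}}W_{j-1}$. Successive conditioning gives $\mathbb Ee^W\le(2K\sqrt m)^q$, so
$$\mathbb P\Big(W>\frac T{1024H}\Big)\le(2K\sqrt m)^qe^{-T/(1024H)}.\tag{6}$$

If there is an early epoch, then $n\ge1$ and $T\ge m2^{n-1}$. The early epochs thus contain at most $m2^{n-q+1}\le4T2^{-q}$ rounds. Each such round has $V(y_x,\lambda_t)\le2H_0\le2^{q+1}H$. A late epoch $j$ contains at most $m2^j$ rounds. By Lemma 3, for all $x\ne x^*$,
$$\sum_{t\le T}V(y_x,\lambda_t)\le8HT+32HT+2^{14}H^2W.$$
Outside the event in (6), this is at most $64HT$.

**Final error probability.** Take $\eta=1/(512H)$. The first bound of Lemma 3 shows that Lemma 2(a) applies to $y_x$. Recommending $x$ implies $D\ge T$, and
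$$\mathbb P\Big(D\ge T,\ \sum_tv_t\le64HT\Big)\le e^{-\eta T+256\eta^2HT}=e^{-T/(1024H)}.$$
Summing over $x$ and adding (6) proves the error bound.

It remains to bound $q$. Take $k=K$ in (3) and use $\sigma_i^2\le8d\le8mf_K$ and $\Delta_{(K)}\le2$. This gives $H\ge\sqrt{dH_0/32}$. Hence $H_0/H\le\sqrt{32H_0/d}\le16/\Delta_{(1)}$, and $q\le i_0+3$. ∎

### B.2 Properties of the Elimination

**Proof of Lemma 3.** Let $x=x_{(i)}$ and $v=V(y_x,\lambda_t)$. We always have $V(x-x^*,\lambda_t)\le2\sigma_i^2$. So if $k\ge i$ and $V(x-x^*,\lambda_t)\le16mf_k$, then (3) gives
$$\sqrt v\le\frac{4\min\{\sqrt{mf_k},\sigma_i\}}{\Delta_{(i)}}\le\frac{4H\Delta_{(k)}}{\sqrt{mf_k}}.\tag{7}$$
The index $k=K$ qualifies, because $V(x-x^*,\lambda_t)\le16d$ and $f_K\ge d$. This proves the first bound, which implies the second when $U_{j-1}=4/d$.

Otherwise $j\ge1$ and $U_{j-1}=u^2$, where $u=u_{j-1}$. Write $S_\ell=S_{j-1,\ell}$, and let $\ell$ be the largest index with $x,x^*\in S_\ell$. Then
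$$V(x-x^*,\lambda_t)\le4mF_\ell.\tag{8}$$
For $\ell\ge1$ this holds because $\lambda_t\ge\lambda^{\mathcal{XY}}(S_\ell)/(4m)$, and for $\ell=0$ because $4F_0=16d$.

If $\ell=m\ge i_0$, then $F_m\le d\Delta_{(1)}^2$, so $\sqrt v\le2\sqrt{md}$. Multiplying by the first bound $\sqrt v\le8H/\sqrt{md}$ gives $v\le16H$, as required.

In the remaining cases we find $k\ge i$ with
$$F_\ell\le4f_k,\qquad\Delta_{(k)}\le\Delta_{(i)}+4u\sqrt{f_k}.\tag{9}$$

- **Case $\ell=m<i_0$.** Here $4^m\ge d/f_2$, so $F_m\le4f_2\le4f_i$. Take $k=i$.
- **Case $\ell<m$.** Choose $z'\in\{x,x^*\}\setminus S_{\ell+1}$. Let $P$ consist of $S_{\ell+1}$ and the next arm in the sorted order. By maximality of the prefix, $f(P)>F_\ell/4$. Every $z\in P$ has $(z-z')^\top\hat\theta_{j-1,\ell}\ge0$, so $(z'-z)^\top\theta\le2u\sqrt{F_\ell}$. Therefore $(x^*-z)^\top\theta\le\Delta_{(i)}+2u\sqrt{F_\ell}$. Let $k$ be the largest true rank of an arm in $P\cup\{x\}$. Then $f_k\ge f(P)$, and (9) follows.

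By (8) and (9), inequality (7) applies and gives $\sqrt v\le4H\Delta_{(i)}/\sqrt{mf_k}+16Hu/\sqrt m$. Multiply by $\sqrt v$, and use $\sqrt v\le4\sqrt{mf_k}/\Delta_{(i)}$ in the first term:
$$v\le16H+16Hu\sqrt{v/m}\le16H+\frac v2+\frac{128H^2u^2}m.$$
Rearranging completes the proof. ∎

### B.3 Relation to the Complexity of P1-RAGE

**Proof of Corollary 1.** By the triangle inequality, $f_k\le4\max_{i\le k}V(x_{(i)}-x^*,\lambda)$ for every $\lambda$. Hence $f_k\le4R\Delta_{(k)}$ and $f_k\le4\rho^*\Delta_{(k)}^2$. The first entry of the minimum in (3) gives $H\le4mR/\Delta_{(1)}\le4H_{\text{P1-RAGE}}/i_0$. The second gives $H\le2\sqrt{m\rho^*H_0}$, and $H_0\le2d\rho^*$ by Lemma 1.

The error probability $p$ satisfies $p\le p^{1/q}\le4K\sqrt m\,e^{-T/(1024qH)}$, and $qH\le16H_{\text{P1-RAGE}}$. This proves the last claim for $T\ge m$. For $T<m$ the claimed bound exceeds $1$, since $H_{\text{P1-RAGE}}\ge m/4$. ∎

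## C PROOF OF THE LOWER BOUND

Call $\nu\in\Theta$ *generic* if it gives all arms distinct means. Generic parameters are dense in $\Theta$.

**Lemma 4.** *Suppose a robust algorithm attains a function $H$. For every $\nu\in\Theta$ and $a\in(0,1]$, there is a design $\lambda$ such that*
$$\frac1{H(\theta)}\le\frac a3\|\theta-\nu\|_\lambda^2\qquad\text{whenever }a\,g_\theta(\nu)>1.$$
*If the algorithm is anytime, one design works for all $a$.*

*Proof.* Use rewards in $\{\pm2\}$. For means $\mu,\mu'\in[-1,1]$, the KL divergence between two such rewards is at most their $\chi^2$ divergence, which is at most $(\mu-\mu')^2/3$.

First let $\nu$ be generic. Run the algorithm with budget $T$ in the stationary environment $\nu$. Let $\lambda^{(T)}$ be the expected empirical distribution of its first $\lfloor aT\rfloor$ pulls. Choose a sequence of budgets along which $\lambda^{(T)}\to\lambda$. This choice does not involve $\theta$.

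Fix $\theta$ with $a\,g_\theta(\nu)>1$. Choose $a'\in(1/g_\theta(\nu),a)$ such that $\theta'=a'\nu+(1-a')\theta$ is generic, which excludes only finitely many values. Then $x^*(\theta')\ne x^*(\theta)$.

Let $Q$ be the law of the interaction when the parameter is $\nu$ for $\lfloor a'T\rfloor$ rounds and $\theta$ afterwards. The average parameter tends to $\theta'$. By robustness, the event $E=\{\hat x_T\ne x^*(\theta)\}$ has $Q(E)\to1$. Before the switch, $Q$ agrees with the stationary environment $\nu$. Data processing and the chain rule therefore give
$$Q(E)\log\frac1{\mathbb P_\theta(E)}-\log2\le\mathrm{KL}(Q\,\|\,\mathbb P_\theta)\le\frac{aT}3\|\theta-\nu\|^2_{\lambda^{(T)}}.$$
Divide by $T$ and pass to the limit along the chosen budgets.

For an anytime algorithm, choose $n_k\to\infty$ such that the expected empirical distribution of the first $n_k$ pulls converges. For any $a$, the budgets $T_k=\lceil n_k/a\rceil$ satisfy $\lfloor aT_k\rfloor=n_k$, so they give the same limit $\lambda$.

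For general $\nu$, take generic $\nu_k\to\nu$ and a limit point of their designs. The claim passes to the limit because $g_\theta$ is continuous and the condition $a\,g_\theta(\nu)>1$ is strict. ∎

**Proof of Theorem 3.** Fix $\nu$ and write $g=g_\theta(\nu)>1$. For an anytime algorithm, let $a\downarrow1/g$ in Lemma 4.

In general, let $L=\lceil\log_2d\rceil$, and let $\lambda^{[i]}$ be the design of Lemma 4 for $a=2^{-i}$, where $0\le i<L$. If $2^i<g\le2^{i+1}$, then $g/H(\theta)\le\frac23\|\theta-\nu\|^2_{\lambda^{[i]}}$. If $g>d$, Cauchy–Schwarz and (4) give $g^2\le d\rho^*(\theta)\|\theta-\nu\|_{\lambda^*}^2$, so $g/H(\theta)\le\|\theta-\nu\|^2_{\lambda^*}$. The average of these $L+1$ designs verifies (C) for $(L+1)H$. ∎

## D ERROR PROBABILITY OF ALGORITHM 2

The variables $2s_t$ are valid rewards in our model, and Algorithm 2 is anchored with respect to them. So Theorem 1 applies. For the rest of this appendix, $H$ is a profile satisfying (C).

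### D.1 Stationary Environments

Fix the history before round $t$. View $z_t(h)$ as a function of the outcome $(x,s)$ of that round, and define
$$Z_t(x,s)=\Big(\mathbb E_{h\sim w_t}\big(p_{\theta_h}(s|x)e^{z_t(h)}\big)^{1/(d+2)}\Big)^{d+2}.$$

**Lemma 5.** *For every history, $\sum_{x,s}\lambda_{t,x}Z_t(x,s)\le1$.*

We prove this in Section D.3.

**Proof of Theorem 4.** In a stationary environment $\theta$, the sequence $(x_t,s_t)_{t\le T}$ has probability $\prod_t\lambda_{t,x_t}p_\theta(s_t|x_t)$. Unrolling the weight update and using $w_{T+1}(h)\le1$ and $w_1(h)\ge\pi_h$, we obtain
$$\prod_tp_{\theta_h}(s_t|x_t)e^{z_t(h)}\le\pi_h^{-(d+2)}\prod_tZ_t(x_t,s_t).$$
Multiply by $\prod_t\lambda_{t,x_t}$ and sum over all sequences, applying Lemma 5 from the last round backwards. This gives $\mathbb E_{\theta_h}\exp(\sum_tz_t(h))\le\pi_h^{-(d+2)}$. Recommending $x_h$ implies $\sum_tz_t(h)\ge\eta_hT/2$, so
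$$\mathbb P_{\theta_h}(\hat x_T=x_h)\le\pi_h^{-(d+2)}\exp\Big(-\frac T{2560H(\theta_h)}\Big).\tag{10}$$

Now fix $\theta$ with $H(\theta)<\infty$, since otherwise there is nothing to prove. Choose $n$ with $T\le2^n<2T$, and let $\theta'$ be the level-$n$ representative of the piece containing $\theta$. It has the same best arm, $H(\theta')\le2H(\theta)$, and $p_\theta/p_{\theta'}\le1+1/T$. Thus every sequence is at most $e$ times as likely under $\theta$ as under $\theta'$.

Level-$n$ hypotheses have $1/\pi_h\le K^2(10T)^{d+1}$. Sum (10) over the suboptimal arms of $\theta'$. The resulting prefactor is at most $eK\big(K^2(10T)^{d+1}\big)^{d+2}\le(10KT)^{(d+2)^2}$. ∎

### D.2 A Decoupling Inequality

Condition (C) says nothing about parameters with $g_\theta(\nu)\le1$. The next lemma shows that $H\ge\rho^*$ controls them.

**Lemma 6.** *Let $\theta$ be random with countable support in $\{H<\infty\}$. For $\nu\in\Theta$, let $I=\max_x\mathbb E(x^\top(\theta-\nu))^2$. Then*
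$$\mathbb E\,\frac{g_\theta(\nu)-1/4}{H(\theta)}\le8I.$$

*Proof.* The function $g_\theta$ vanishes at $\theta$ and is $\sqrt{\rho^*(\theta)}$-Lipschitz in the norm $\max_x|x^\top\cdot|$. Since $H\ge\rho^*\ge1/4$, both sides are finite and continuous in $\nu$. We may therefore assume $\nu$ is generic. Every fixed design satisfies $\mathbb E\|\theta-\nu\|_\lambda^2\le I$. We split the expectation over three events.

**First event: $g_\theta(\nu)>1$.** By (C), the contribution is at most $I$.

On the other two events, $x^*(\theta)$ is optimal for $\nu$, so $x^*(\theta)=x^*(\nu)$.

**Second event: $g_\theta(\nu)\le1$ and $\rho^*(\nu)\le4H(\theta)$.** Using $1-r\le1/r-1$ for $r>0$,
$$g_\theta(\nu)=\max_x\Big(1-\frac{\Delta_x(\nu)}{\Delta_x(\theta)}\Big)\le\max_x\Big(\frac{\Delta_x(\theta)}{\Delta_x(\nu)}-1\Big)=\max_xy_x(\nu)^\top(\nu-\theta).$$
With $\lambda=\lambda^{\rm or}(\nu)$, the right side is at most
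$$2\sqrt{H(\theta)}\,\|\theta-\nu\|_\lambda\le\tfrac14+4H(\theta)\|\theta-\nu\|_\lambda^2.$$
The contribution is at most $4I$.

**Third event: $g_\theta(\nu)\le1$ and $\rho^*(\nu)>4H(\theta)$.** Call this event $G$, and suppose $p=\mathbb P(G)>0$. Define
$$\beta=\mathbb E\frac{\mathbf 1_G}{H(\theta)}\ge\frac{4p}{\rho^*(\nu)},\qquad\lambda=\frac1\beta\,\mathbb E\frac{\mathbf 1_G\,\lambda^{\rm or}(\theta)}{H(\theta)}.$$
By the definition of $\rho^*(\nu)$, some nonzero $y=x^*(\nu)-x$ has $v:=V(y,\lambda)\ge\rho^*(\nu)(y^\top\nu)^2>0$.

On $G$ we have $V(y,\lambda^{\rm or}(\theta))\le H(\theta)(y^\top\theta)^2$. Convexity then gives $\beta v\le\mathbb E[\mathbf 1_G(y^\top\theta)^2]$, so $v$ is finite. By Minkowski's inequality and Cauchy–Schwarz,
$$\sqrt{\beta v}\le\sqrt p\,|y^\top\nu|+\sqrt{\mathbb E(y^\top(\theta-\nu))^2}\le\tfrac12\sqrt{\beta v}+\sqrt{vI}.$$
Hence $\beta\le4I$, and the contribution is at most $\frac34\beta\le3I$. ∎

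### D.3 The One-step Inequality

**Proof of Lemma 5.** Drop the index $t$ and define
$$\nu=\mathbb E_w\theta_h,\quad\bar\eta=\mathbb E_w\eta_h,\quad b=\mathbb E_w\eta_hy_h,\quad\phi(x)=\operatorname{Var}_w(x^\top\theta_h)\le1,\quad I=\max_x\phi(x).$$
Let $\mathbb E'$ denote expectation over $x\sim\lambda$ and $s\sim p_\nu(\cdot|x)$. Then (5) holds under $\mathbb E'$, with $\mathbb E'\tilde\theta=\nu$. We must show $\mathbb E'[Z/p_\nu]\le1$.

**Moment bounds.** Lemma 1 gives $\eta_h\le8\kappa/d\le4\kappa$. It also gives $V(y_h,\lambda)\le2H_0(\theta_h)\le4dH(\theta_h)$, so $V(\eta_hy_h,\lambda)\le4d\kappa\eta_h$.

Joint convexity of $V$, with weights $w(h)\eta_h/\bar\eta$, gives $V(b/\bar\eta,\lambda')\le\mathbb E_w[\eta_hH(\theta_h)]/\bar\eta=\kappa/\bar\eta$. Thus $V(b,\lambda)\le4\kappa\bar\eta$.

Let $B=\mathbb E_wz(h)=b^\top\tilde\theta+\bar\eta/2$ and $M=\mathbb E_wz(h)^2/d$. By (5) and $(\alpha+\alpha')^2\le2\alpha^2+2\alpha'^2$,
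$$|z(h)|\le25\kappa\sqrt d,\quad|B|\le25\kappa,\quad M\le625\kappa^2,\quad\mathbb E'B^2\le34\kappa\bar\eta,\quad\mathbb E'M\le33\kappa\bar\eta.\tag{11}$$

**Separating the likelihood.** Fix $(x,s)$ and let $\Lambda_h=p_{\theta_h}(s|x)/p_\nu(s|x)$, so that $\mathbb E_w\Lambda_h=1$. Hölder's inequality with exponents $(d+2)/2$ and $(d+2)/d$ gives
$$Z/p_\nu\le\big(\mathbb E_w\sqrt{\Lambda_h}\big)^2\big(\mathbb E_we^{z(h)/d}\big)^d.$$
All the probabilities are at most $3/4$, so
$$(\sqrt{\Lambda_h}-1)^2=\frac{(p_{\theta_h}-p_\nu)^2}{p_\nu(\sqrt{p_{\theta_h}}+\sqrt{p_\nu})^2}\ge\frac{(x^\top(\theta_h-\nu))^2}{36}.$$
Hence $\mathbb E_w\sqrt{\Lambda_h}=1-\frac12\mathbb E_w(\sqrt{\Lambda_h}-1)^2\le e^{-\phi(x)/72}$. Since $|z(h)|\le d$, we also have $(\mathbb E_we^{z(h)/d})^d\le e^{B+M}$. Therefore
$$Z/p_\nu\le e^\psi,\qquad\psi=-\phi(x)/36+B+M\le1.$$

**Conclusion.** By (11), $\psi^2\le\phi(x)/432+3B^2+M$. The mass on $x^\circ$ gives $\mathbb E'\phi(x)\ge I/4$. Using $e^\psi\le1+\psi+\psi^2$ and $\frac1{36}-\frac1{432}\ge\frac1{40}$,
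$$\mathbb E'e^\psi\le1-\frac I{160}+b^\top\nu+\frac{\bar\eta}2+168\kappa\bar\eta.$$
Since $y_h^\top\nu\le g_{\theta_h}(\nu)-1$, Lemma 6 gives $b^\top\nu\le8\kappa I-\frac34\bar\eta$. Finally $8\kappa=1/160$ and $168\kappa<1/4$, so $\mathbb E'e^\psi\le1$. ∎

## E MULTI-ARMED BANDITS

**Proof of Corollary 2(a).** Here $f_2=4$ and $f_k\le2k$. So $m=\lceil\log_4K\rceil$ is valid in Theorem 2, and $H_{\rm RP}\le2mH_{\rm BOB}$.

For the lower bound we use the flipping construction of Carpentier and Locatelli (2016). Let $c=1/(4K)$ and $\nu=-c(1,2,\dots,K)$. For $k\ge2$, obtain $\theta^k$ by changing the sign of coordinate $k$. Its gaps are $(k+j)c$ for $j\ne k$. Thus $\Delta_{(1)}\ge kc$ and $\Delta_{(i)}\ge ic$, which gives $H_{\rm BOB}(\theta^k)\le1/(kc^2)$.

Suppose $CH_{\rm BOB}$ is attained. Lemma 4 with $a=1$ gives one design with $kc^2/C\le\frac43\lambda_kk^2c^2$ for all $k\ge2$. Summing the resulting bounds on $\lambda_k$ yields $C\ge\frac34\sum_{k=2}^K1/k$. ∎

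**Proof of Corollary 2(b).** The oracle design gives each $x_{(i)}$ mass at least $1/(\rho^*\Delta_{(i)}^2)$. This and the design with masses proportional to $\Delta_{(i)}^{-2}$ show that
$$\sum_i\Delta_{(i)}^{-2}\le\rho^*\le2\sum_i\Delta_{(i)}^{-2}.$$
In particular $\rho^*\ge k/\Delta_{(k)}^2$ for all $k$, so $\rho^*\ge\sqrt k/(\Delta_{(1)}\Delta_{(k)})$.

For the upper bound, rank the arms by $\nu$. Let $\lambda$ give rank $k$ a mass proportional to $k^{-1/2}$, which is at least $1/(2\sqrt{kK})$. Suppose $g_\theta(\nu)>1$, and let $x^*=x^*(\theta)$ have rank $k\ge2$. Each of the top $k$ arms $z$ has $V(z-x^*,\lambda)\le v:=4\sqrt{kK}$.

Put $\epsilon=\|\theta-\nu\|_\lambda$. The maximum defining $g_\theta(\nu)$ is attained among these $k$ arms, so $g_\theta(\nu)\le\sqrt v\,\epsilon/\Delta_{(1)}$. One of them, $z$, has true rank at least $k$, so $\Delta_{(k)}\le(z-x^*)^\top(\nu-\theta)\le\sqrt v\,\epsilon$. Combining the two bounds,
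$$g_\theta(\nu)\le\frac{v\epsilon^2}{\Delta_{(1)}\Delta_{(k)}}\le4\sqrt K\rho^*(\theta)\,\epsilon^2.$$
Thus $4\sqrt K\rho^*$ satisfies (C), and Theorem 4 applies.

For the lower bound, let $\nu=e_1/8$ and $\theta^k=\nu+\frac18(1+K^{-1/2})e_k$ for $k\ge2$. Then $\rho^*(\theta^k)\le384K$ and $g_{\theta^k}(\nu)>\sqrt K$. Suppose $C\rho^*$ is attained. Apply Lemma 4 with $a=K^{-1/2}$, and choose $k\ge2$ with $\lambda_k\le2/K$. This gives $1/(384CK)\le K^{-3/2}/24$, that is, $C\ge\sqrt K/16$. ∎
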